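# An Exponential Lower Bound for Order-Value Methods in Flexible Structure Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two structures can be aligned by minimizing the sum of their smallest squared nearest-neighbor distances. This merit function is a minimum of smooth functions, one for each correspondence between atoms, and Low Order-Value methods work on one of them at a time. We prove that, when internal rotations are allowed, every method of this type needs exponentially many iterations in the worst case. For arbitrarily large $n_{ax}$, we construct artificial structures in $\mathbb R^3$ with $n_{ax}$ rotation axes, $O(n_{ax})$ atoms and rational coordinates of polynomial length. From an open set of initial points, more than $2^{n_{ax}/20-3}$ iterations are needed to reach an exact critical point. We assume only that any two consecutive iterates have, for some common correspondence, values not exceeding the initial one. In particular, the smooth subproblems may be solved globally. The bound also holds for the Gauss-Newton method of Andreani, Martínez, Martínez and Yano with zero tolerance and either of its line searches. With global subproblem solutions, it is optimal up to a logarithmic factor in the exponent.

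**Key words:** Structural alignment, Order-Value Optimization, Gauss-Newton method, Iterative Closest Point, Worst-case complexity, Linkages.

## 1 Introduction

We study the cost of superimposing two molecular structures when one of them may rotate around some of its bonds and only part of its atoms need to be matched.

Andreani, Martínez, Martínez and Yano [1] treat this problem by continuous optimization. Their merit function is $f=\min_\pi f_\pi$, where $\pi$ is a correspondence between atoms and $f_\pi$ is a smooth sum of squares. Decreasing a function $f_\pi$ that attains the minimum also decreases $f$. Thus every smooth minimization algorithm yields an alignment method. This is the principle of Low Order-Value Optimization [2].

Two guarantees are proved in [1]. The gradients used by a Gauss-Newton method, Algorithm GN, tend to zero. If the selected $f_\pi$ is minimized globally at each iteration, a critical point is reached after finitely many iterations. The second proof only uses that no correspondence is repeated, whereas the reported runs usually take fewer than 45 iterations. It is natural to ask whether finite termination can be improved to a polynomial bound, perhaps with a better choice of direction, step length or correspondence. We show that it cannot.

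### 1.1 The Lower Bound

Consider any sequence of movements $x^0,x^1,\ldots$ such that, for each $k$, some correspondence $\pi_k$ satisfies

$$f_{\pi_k}(x^k)\le f(x^0)\quad\text{and}\quad f_{\pi_k}(x^{k+1})\le f(x^0).$$

The iterates may come from Newton, quasi-Newton or trust-region steps on $f_{\pi_k}$, or from its global minimization. The values need not decrease, the steps may be arbitrarily long, and the choices may be made with unlimited computing power.

For each integer $D\ge3$ we construct structures with $20D-2$ axes and fewer than $64D$ atoms each, together with an open set of initial points, such that no sequence of this kind reaches a critical point within $2^{D-3}$ iterations (Theorem 7). During these iterations $f$ exceeds its minimum by a factor of at least $1+1/(36D)$. The coordinates have polynomially many digits, and the number of matched atoms is about 92% of the size of the smaller structure, within the range suggested in [1].

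### 1.2 Related Methods and Bounds

For rigid movements, global minimization of the current $f_\pi$ is the Iterative Closest Point (ICP) method [5], in its trimmed form [6]. For translations of sets of $m$ and $n$ points in a fixed dimension $d$, Ezra, Sharir and Efrat [7] proved that untrimmed ICP takes $O(m^dn^d)$ iterations. Arthur and Vassilvitskii [3] gave examples with $n$ points that take $\Omega(n/d)^{d+1}$ iterations. This is the closest published lower bound known to us. It is polynomial in $\mathbb R^3$ and concerns one iteration rule. Ben-Avraham et al. [4] showed that, for translations on the line and in the plane, other search strategies find local minimizers faster than ICP does in the worst case. Vattani's exponential bound [16] for the related $k$-means method also concerns one rule.

Lower bounds for every choice of improving steps are known in discrete local search [15]. In smooth optimization, Jarre [11] proved that piecewise linear descent paths for Nesterov's Chebyshev-Rosenbrock function can require exponentially many segments. Such a winding valley is not enough for our purpose, because global minimization of one smooth function passes through it in a single iteration.

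### 1.3 Outline of the Construction

Our structure behaves as a mechanism with one degree of freedom $t$, which is pulled weakly towards $t=0$. The mechanism computes smoothed iterates of the tent map. Certain atoms stay almost motionless at their targets while an iterate has one sign, and leave them when it has the other sign. The merit function discards the atoms that have left. A single $f_\pi$ cannot change its selection of atoms, so it confines $t$ to an exponentially short interval.

Repeated folding is the idea behind the Klee-Minty cube [14] and Nesterov's examples [10]. Computing with linkages goes back to Kempe (see [12]). We record each sign twice to prevent shortcuts, in the spirit of Kautz's error-checking Gray codes [13].

In Section 2 we define the problem and the admissible steps, and give an upper bound. In Section 3 we describe the computation that the mechanism must perform. The structures are built in Section 4 and the lower bound is proved in Section 5. Section 6 contains final remarks.

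**Notation.**

$\|\cdot\|$ is the Euclidean norm and $\#I$ is the number of elements of $I$.

We write $\mathbb R^3=\mathbb C\times\mathbb R$, with imaginary unit $\mathrm i$. The last coordinate is the *height*, and $e_3$ is the vertical unit vector.

## 2 Mathematical Formulation

We use the model of [1]. The structures are lists $A_1,\ldots,A_{n_A}$ and $B_1,\ldots,B_{n_B}$ of points of $\mathbb R^3$. There are $n_{ax}$ axes, numbered along $A$, each determined by two consecutive atoms of $A$.

A movement $T$ has parameters $x=(\alpha_1,\ldots,\alpha_{3+n_{ax}},a_1,a_2,a_3)$. First one applies $R=R_3(\alpha_3)R_2(\alpha_2)R_1(\alpha_1)$, where $R_l$ is a rotation around the $l$-th coordinate axis. Then, for $l=1,\ldots,n_{ax}$, the atoms listed after axis $l$ are rotated around it by $\alpha_{3+l}$. Finally, all atoms are translated by $a$. The result is the same if the internal rotations are applied before $R$.

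A *correspondence* $\pi$ selects $n_{guess}$ atoms of $A$ and assigns an atom of $B$ to each, with repetitions allowed. Let $F_\pi(x)$ be the vector of residuals $T(A_i)-B_{\pi(i)}$ and let $J_\pi(x)$ be its Jacobian. By Theorem 1 of [1], the merit function is

$$f(x)=\min_\pi f_\pi(x),\qquad f_\pi(x)=\|F_\pi(x)\|^2 .$$

We call $\pi$ *active* at $x$ if $f_\pi(x)=f(x)$. The point $x$ is *critical* if $\nabla f_\pi(x)=0$ for some active $\pi$. Every local minimizer is critical.

The movement does not change if $2\pi$ is added to an angle, or if $(\alpha_1,\alpha_2,\alpha_3)$ is replaced by $(\alpha_1+\pi,\pi-\alpha_2,\alpha_3+\pi)$. Vectors related by these operations are *equivalent*. The operations are affine isometries, and they preserve criticality and the following two notions.

**Definition.** Let $c>0$ and $\Gamma\ge1$.

1. There is an *order-value step* from $x$ to $x'$ at level $c$ if $f_\pi(x)\le c$ and $f_\pi(x')\le c$ for some $\pi$.
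2. There is a *$\Gamma$-linear step* from $x$ to $x'$ at level $c$ if $f(x')\le c$ and $x'$ is equivalent to $x+d$, where $\|J_\pi(x)d\|\le\Gamma\|F_\pi(x)\|$ for some $\pi$ active at $x$.

Algorithm GN of [1] chooses $\pi$ active at $x^k$ and stops if $\|\nabla f_\pi(x^k)\|_\infty\le\varepsilon$. Otherwise it solves

$$\big[(1-\tau)J_\pi^TJ_\pi+\tau\,\mathrm{Id}\big]d=-J_\pi^TF_\pi \tag{1}$$

for some $\tau\in[0,1)$, and backtracks along $d$ from the step length $t_{inic}\ge1$. Sufficient decrease is tested on $f$ (Rule 5.a) or on $f_\pi$ (Rule 5.b).

We consider the two choices of $x^{k+1}$ given in Remark 1 of [1]: the point found by the line search, or a global minimizer of $f_\pi$. We call the latter the *exact version*. Rule 5.b and the exact version make order-value steps. Linear steps are included in order to cover Rule 5.a.

A standard count of sign vectors gives an upper bound.

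**Theorem 1.** *The exact version terminates after at most $(8n_An_B)^{2n_{ax}+12}$ iterations.*

*Proof.* Put $n=n_{ax}+6$. For every two pairs $(i,j)$ and $(i',j')$, record the sign of $\|T(A_i)-B_j\|^2-\|T(A_{i'})-B_{j'}\|^2$. These $m\le(n_An_B)^2/2$ signs determine which correspondences are active.

Suppose that nonterminal iterates $x^k,x^l$, with $k<l$, have the same signs. The correspondence $\pi$ used at $x^k$ is then active at $x^l$, so $f(x^l)\ge\min f_\pi\ge f(x^{k+1})$. Since the values decrease strictly, $l=k+1$. Hence each sign vector occurs at most twice.

Parametrize each angle by $u=\tan((\alpha-\bar\alpha)/2)$, choosing $\bar\alpha$ so that no iterate is a pole. The movement of an atom is a composition of a translation and at most $n-3$ rotations around fixed lines, namely the coordinate axes and the original internal axes. After multiplication by $\prod(1+u^2)^2$, the $m$ differences are polynomials of degree at most $4n$ in $n$ variables.

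By Warren's bound in the form given in [9], $m\ge n$ polynomials of degree at most $\Delta$ in $n$ variables have at most $(8e\Delta m/n)^n$ sign vectors. If $m<n$, there are at most $3^n$. In both cases twice this number is at most $(8n_An_B)^{2n}$. □

## 3 A One-Dimensional Model

Fix an integer $D\ge3$ and a number $\Gamma\ge1$. Define

$$\eta=2^{-D-3},\qquad \beta=\eta/4,\qquad \kappa=2/\beta=2^{D+6},\qquad \nu=2^{-4D-20}.$$

### 3.1 Smoothed Tent Maps

For $v\in\mathbb R$, let

$$|v|_\nu=\sqrt{v^2+4\nu^2},\qquad v^\pm=(|v|_\nu\pm v)/2 .$$

Then $v^\pm>0$, $v^+-v^-=v$ and $v^+v^-=\nu^2$. Also, $|v|\le|v|_\nu\le|v|+2\nu$.

Define functions of $t\in\mathbb R$ by $w_1=t$ and, for $j=1,\ldots,D$,

$$w_{j+1}=1-2|w_j|_\nu,\qquad v_{2j-1}=w_j-\eta,\qquad v_{2j}=w_j .$$

At every $t$, at least $2D$ of the $4D$ functions $v_m^\pm$ are at most $\nu$. However, no fixed set of $2D$ of them can be small at two distant points.

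**Theorem 2.** *Let $t,\tilde t\in[-1,1]$. If some $2D$ of the functions $v_1^\pm,\ldots,v_{2D}^\pm$ are at most $\beta$ both at $t$ and at $\tilde t$, then $|t-\tilde t|\le3\cdot2^{-D}$.*

*Proof.* The numbers $e_j=\max\{0,|w_j|-1\}$ satisfy $e_1=0$ and $e_{j+1}\le2e_j+4\nu$. Therefore,

$$|w_j|\le9/8\quad\text{for } |t|\le1,\ j\le D+1. \tag{2}$$

We claim that $|v_m(t)|\le\beta$ for at most one $m$. This cannot hold for both $m=2j-1$ and $m=2j$, because $\eta=4\beta$. If it holds for one of them, then $|w_j|\le2\eta$, so $1-|w_{j+1}|\le5\eta$. For every $l$,

$$1-|w_{l+1}|\le1+w_{l+1}\le2(1-|w_l|).$$

Thus $|w_l|\ge1-5\eta2^{D-2}>2\eta$ for $j<l\le D$, which proves the claim.

If both $v_m^+$ and $v_m^-$ are among the $2D$ chosen functions, then $|v_m(t)|\le\beta$. So at most one index $m$ contributes two functions, and consequently at most one contributes none. For each $j$, at least one of $v_{2j-1}^\pm,v_{2j}^\pm$ is therefore chosen.

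If this function has a plus sign, then $w_j\le\eta+\beta$ at both points. If it has a minus sign, then $w_j\ge-\beta$ at both points. In either case there is $s_j\in\{-1,1\}$ such that, at both points,

$$0\le|w_j|_\nu-s_jw_j\le2\eta+2\beta+2\nu\le3\eta .$$

Writing $\Delta_j=|w_j(t)-w_j(\tilde t)|$, we obtain $\Delta_{j+1}\ge2\Delta_j-6\eta$. By (2),

$$9/4\ge\Delta_{D+1}-6\eta\ge2^D(\Delta_1-6\eta).$$

This gives $\Delta_1\le3\cdot2^{-D}$. □

### 3.2 A Chain of Quadratic Equations

Let $M=10D-1$. Consider the equations

$$P_j(y_{j-1},y_j)=0,\qquad j=1,\ldots,M, \tag{3}$$

with the polynomials of Table 1. Throughout the paper we put $t=y_0+\eta$ and $\bar y_0(t)=t-\eta$.

| $j$ | $P_j(r,s)$ | $\bar y_j(t)$ | $(\gamma,b_1,b_2)$ |
|---|---|---|---|
| $5m-4$ | $s^2-rs-\nu^2$ | $v_m^+$ | $(1/2,0,2)$ |
| $5m-3$ | $s^2-r$ | $\pm\sqrt{v_m^+}$ | $(\sigma,0,1/\sigma)$ |
| $5m-2$ | $r^2-s$ | $v_m^+$ | $(\sigma,1/\sigma,0)$ |
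| $5m-1$ | $rs-\nu^2$ | $v_m^-$ | $(-1/2,0,0)$ |
| $5m$, $m$ odd | $r(s-\eta)+r^2-\nu^2$ | $v_{m+1}$ | $(-1/2,-2,0)$ |
| $5m$, $m$ even | $r(s-1+\eta)+2r^2+2\nu^2$ | $v_{m+1}$ | $(-1/2,-4,0)$ |

Table 1: The equations and their solutions, for $1\le m\le2D$ and $j\le M$. The last column is used in Section 4.1.

The real solutions of (3) are exactly the vectors $\bar y(t)$, with arbitrary signs in the second row. Indeed, for $r=v_m$ the first row has the roots $v_m^+$ and $-v_m^-$, and the second row excludes the negative one. The last two rows give $v_m^+-v_m^-+\eta$ and $1-\eta-2(v_m^++v_m^-)$, which equal $v_{m+1}$ in the respective cases.

Let $L=\{5m-4,\,5m-1:1\le m\le2D\}$. The functions $\bar y_j$ with $j\in L$ are those of Theorem 2. From (2) and $|w_j'|\le2^{j-1}$ we obtain, for $|t|\le1$,

$$|\bar y_j|\le2,\qquad|\bar y_j\bar y_j'|\le2^{D+1}\quad\text{for all } j,\qquad\quad|\bar y_j'|\le2^D\quad\text{for } j\in L. \tag{4}$$

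The structures will realize (3) with an error controlled by a parameter $\sigma$, a negative power of 2. To keep track of the number of digits, we adopt the following convention until the end of the proof of Theorem 7.

**Convention.** The symbol $O(\cdot)$ hides a factor at most $2^{Q(D+\log_2\Gamma)}$, where $Q$ is a fixed polynomial. This factor does not depend on $\sigma$. We assume that $\sigma$ is smaller than the reciprocal of a suitable such factor. A product of $M$ factors with the same $Q$ is again of this form. We write $G\simeq P$ if $G-P$ and its first derivatives are $O(\sigma)$ whenever the arguments are $O(1)$.

**Theorem 3.** *Let $G_j(y_{j-1},y_j,\xi)\simeq P_j(y_{j-1},y_j)$, $j=1,\ldots,M$, be smooth functions, where $\xi$ is a vector of additional variables.*

*(a) If $(y,\xi)=O(1)$ solves $G_1=\cdots=G_M=0$, then $y=\bar y(t)+O(\sigma)$ for some choice of signs.*

*(b) At such a solution, given $\dot y_0,\dot\xi=O(1)$, the linearized equations have a unique solution, and $\dot y=\dot y_0\,\bar y'(t)+O(\sigma)$.*

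*(c) For each $t\in[-1,1]$ there is a solution with $\xi=0$, $y_0=t-\eta$ and $y=\bar y(t)+O(\sigma)$.*

*Proof.* For $t=O(1)$ we have $\bar y(t)=O(1)$ and $1/v_m^\pm=v_m^\mp/\nu^2=O(1)$. At $\bar y(t)$, the derivative $\partial P_j/\partial s$ is one of

$$|v_m|_\nu,\qquad\pm2\sqrt{v_m^+},\qquad-1,\qquad v_m^+,\qquad v_m^- . \tag{5}$$

Each of these numbers has reciprocal $O(1)$.

In (a), all the values $P_j(y_{j-1},y_j)$ are $O(\sigma)$. Assume that $y_{5m-5}=v_m+O(\sigma)$, and put $u=y_{5m-4}$. The first row of Table 1 gives $(u-v_m^+)(u+v_m^-)=O(\sigma)$. The second gives $u\ge-O(\sigma)$, so $u+v_m^-\ge v_m^-/2$. Hence $u=v_m^++O(\sigma)$ and $|y_{5m-3}|=\sqrt{v_m^+}+O(\sigma)$.

The remaining rows are linear in $s$, with coefficients close to those in (5). They determine the following variables up to $O(\sigma)$. Each value of $m$ multiplies the error bound by a fixed factor $O(1)$, so (a) follows by induction.

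The linearized system is triangular. By (a), its coefficients differ by $O(\sigma)$ from those of (3) at $\bar y(t)$. Forward substitution and (5) give (b).

For (c), suppose that $y_{j-1}=\bar y_{j-1}+O(\sigma)$ has been found. By (5), $G_j(y_{j-1},\cdot,0)$ changes sign on an interval of radius $O(\sigma)$ around $\bar y_j$. Take $y_j$ to be a zero in this interval. The errors accumulate as in (a). □

## 4 Construction of the Structures

Put

$$\delta=\sigma^5,\qquad\mu=\sigma^6,\qquad\rho=\mu\delta=\sigma^{11}.$$

### 4.1 Four-Bar Linkages

Let two cranks turn around the points $0$ and $1$ of $\mathbb C$, with their ends joined by a rod. Their angles satisfy the classical equation of the four-bar linkage [8]. For small angles, this equation can imitate each row of Table 1.

**Theorem 4.** *For each $j$ there are $p_j,q_j\in\mathbb C$, $\ell_j>0$ and $\lambda_j\neq0$ such that*

$$G_j:=\lambda_j\Big(\big|1+\rho(\xi_j-\xi_{j-1})+q_je^{\mathrm i\delta y_j}-p_je^{\mathrm i\delta y_{j-1}}\big|^2-\ell_j^2\Big)\simeq P_j(y_{j-1},y_j),$$

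*where $\xi_{j-1},\xi_j\in\mathbb C$. Moreover, $|p_j|,|q_j|,\ell_j\le2$, and their real and imaginary parts are integer multiples of $\rho$.*

*Proof.* In the second and third rows of Table 1, add $-2\sigma rs$ to $P_j$. This does not affect the assertion. Completing squares, every polynomial takes the form

$$\gamma\big[b_1(r-r_0)^2-2(r-r_0)(s-s_0)+b_2(s-s_0)^2-b_3\big],$$

with $(\gamma,b_1,b_2)$ as in the table, $|r_0|,|s_0|\le\sigma^{-2}$ and $|b_3|\le\sigma^{-3}$. For instance, the second row has $r_0=-1/(2\sigma^2)$, $s_0=-1/(2\sigma)$ and $b_3=-1/(4\sigma^3)$.

Define $p=1/(1-b_2)$, $q=1/(b_1-1)$ and $h=pq$. In every row,

$$|p|,|q|\le1,\qquad|h|\ge\sigma,\qquad|\gamma/h|\le3,\qquad1+q-p=h .$$

For real $\psi$ and $\varphi$,

$$|1+qe^{\mathrm i\varphi}-pe^{\mathrm i\psi}|^2=1+p^2+q^2+2q\cos\varphi-2p\cos\psi-2h\cos(\psi-\varphi).$$

Up to terms of fourth order, this equals $h^2+h(b_1\psi^2-2\psi\varphi+b_2\varphi^2)$. Take $\psi=\delta(r-r_0)$, $\varphi=\delta(s-s_0)$ and

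$$p_j=pe^{-\mathrm i\delta r_0},\qquad q_j=qe^{-\mathrm i\delta s_0},\qquad\ell_j^2=h^2+hb_3\delta^2,\qquad\lambda_j=\frac{\gamma}{h\delta^2}.$$

Then $\ell_j\ge\sigma/2$ and $|\lambda_j|\le3\sigma^{-10}$. Since $\psi,\varphi=O(\sigma^3)$, the fourth-order terms contribute $O(\sigma^2)$ to $G_j$ and its derivatives. Since $\lambda_j\rho=O(\sigma)$, the term $\rho(\xi_j-\xi_{j-1})$ contributes $O(\sigma)$. So does rounding $p_j,q_j,\ell_j$ to multiples of $\rho$. □

### 4.2 The Atoms

Let $\nu_0=1$ and $\nu_j=\nu$ for $j\ge1$.

**Algorithm BUILD**

**Step 1.** For $j=0,\ldots,M$, form a rigid group of atoms, called *crank* $j$. It has two *pins*, with horizontal positions $j\pm\mu\nu_j$. If $j\in L$, it also has a *switch*, with horizontal position $j+\mu\kappa$. Crank 0 also has two *masts*, at $\pm e_3/\sigma$.

**Step 2.** For $j=1,\ldots,M$, add to crank $j-1$ two atoms with horizontal position $j-1+p_j$. They define axis $2j-1$. Add to crank $j$ two atoms with horizontal position $j+q_j$. They define axis $2j$. Give all atoms except the masts distinct heights in $\{1,\ldots,64D\}$. The positions defined so far are called *nominal*.

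**Step 3.** Let $B$ consist of one *target* for each pin, switch and mast, at its nominal position, with two exceptions. The targets of the switches are raised by $2\rho$. The targets of the pins of crank 0 have horizontal positions $\pm(\mu-\mathrm i\rho\eta)$.

**Step 4.** Obtain $A$ by translating each crank $j$ horizontally by $z_j$, where $z_0=0$ and $1+z_j-z_{j-1}+q_j-p_j=\ell_j$. List the cranks in order. Within crank $j$, list axis $2j$ first and axis $2j+1$ last, when they exist. Orient all axes upwards.

**Step 5.** Set $n_{guess}=N:=22D+2$.

We have $n_{ax}=20D-2$, $n_A=64D-2$ and $n_B=24D+2$. There are $N-2D$ pins and masts, and $4D$ switches.

For $I\subset L$ with $\#I=2D$, consider the correspondence that assigns to their own targets all pins, both masts, and the switches of the cranks in $I$. We call these correspondences *regular* and denote their functions by $f_I$.

### 4.3 Scaled Coordinates

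Write $R=\Theta R_3(\alpha_3)$. Since all axes are vertical, a movement is a horizontal motion, followed by the rotation $\Theta$ and the translation $a$. Relative to its nominal position, the horizontal motion turns crank $j$ around the vertical line through $j$ by

$$\psi_j=\alpha_3+\alpha_4+\cdots+\alpha_{3+2j},$$

and translates it by some $z_j\in\mathbb C$, with $z_0=0$. Define $X=(y,\xi,\zeta,\omega)$ by

$$y_j=\frac{\psi_j}{\delta},\qquad\xi_j=\frac{z_j+a_1+\mathrm ia_2}{\rho},\qquad\zeta=\frac{a_3}{\rho},\qquad\omega=\frac{\alpha_2-\mathrm i\alpha_1}{\rho\sigma}.$$

Note that $y$, $\zeta$ and $\omega$ are linear functions of $x$.

Axes $2j-1$ and $2j$ remain at distance $\ell_j$, and this condition is exactly $G_j=0$. Conversely, let $X$ satisfy all the equations $G_j=0$. The directions of the horizontal segments joining these pairs of axes, together with the $\psi_j$, determine the internal angles smoothly modulo $2\pi$. Therefore $x\mapsto X$ is a local diffeomorphism onto the manifold $\{G_1=\cdots=G_M=0\}$.

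The position of every atom is a smooth function of $X$, also outside this manifold. For $X=O(1)$, the matrix $\Theta-\mathrm{Id}$ and its derivatives with respect to $X$ are $O(\rho\sigma)$. Moreover,

$$\mu(e^{\mathrm i\delta y_j}-1)/\rho\simeq\mathrm iy_j,\qquad(\Theta e_3-e_3)/(\rho\sigma)\simeq(\omega,0).$$

Consequently, the residuals of the atoms with respect to their own targets, divided by $\rho$, are given in the sense of $\simeq$ by

$$\begin{array}{ll}
(\xi_0\pm\mathrm it,\ \zeta)&\text{for the pins of crank }0,\\
(\xi_j\pm\mathrm i\nu y_j,\ \zeta)&\text{for the pins of crank }j\ge1,\\
(\xi_0\pm\omega,\ \zeta)&\text{for the masts},\\
(\xi_j+\mathrm i\kappa y_j,\ \zeta-2)&\text{for the switch of crank }j\in L.
\end{array} \tag{6}$$

If $l$ of the $N$ selected atoms are switches, their vertical residuals in (6) contribute

$$(N-l)\zeta^2+l(\zeta-2)^2=N(\zeta-2l/N)^2+\phi(l),\qquad\phi(l):=4l(N-l)/N. \tag{7}$$

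Let $\phi_0=\phi(2D)\le8D$. Then $f_I/\rho^2\simeq g_I$, where

$$g_I=\phi_0+N\Big(\zeta-\frac{4D}{N}\Big)^2+2t^2+2|\omega|^2+4|\xi_0|^2+2\sum_{j\ge1}\big(|\xi_j|^2+\nu^2y_j^2\big)+\sum_{j\in I}|\xi_j+\mathrm i\kappa y_j|^2 . \tag{8}$$

## 5 The Lower Bound

Define

$$c=\rho^2(\phi_0+7/4),\qquad\Omega=\{x: f_I(x)\le c\text{ for some regular correspondence}\}.$$

We say that $x$ is *reduced* if $|\alpha_1|,|\alpha_2|,|\psi_0|,\ldots,|\psi_M|\le1$. The next theorem excludes distant configurations of the mechanism and unintended correspondences.

**Theorem 5.** *(a) Every $x\in\Omega$ is equivalent to a reduced vector, and every reduced $x\in\Omega$ has $X=O(1)$.*

*(b) If $\zeta,\omega=O(1)$ at $x$ and $f_\pi(x)\le c$, then $\pi$ is regular.*

*Proof.* If $x\in\Omega$, the residuals of all pins and masts are $O(\rho)$. Those of the masts are $a\pm(Re_3-e_3)/\sigma$. Hence $a=O(\rho)$ and $Re_3-e_3=O(\rho\sigma)$. Passing to an equivalent vector, which is unnecessary if $x$ is reduced, we get $\alpha_1,\alpha_2=O(\rho\sigma)$.

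The targets of the pins have norm $O(1)$. Undoing $a$ and $\Theta$, we see that the horizontal motion leaves each pin within $O(\rho)$ of its nominal position. Thus

$$z_j\pm\mu\nu_j(e^{\mathrm i\psi_j}-1)=O(\rho)$$

for both signs. It follows that $z_j=O(\rho)$ and $e^{\mathrm i\psi_j}-1=O(\delta)$. Adding multiples of $2\pi$ to the angles $\alpha_{3+2j}$ makes all $\psi_j=O(\delta)$, and again no change is needed if $x$ is reduced. This proves (a).

For (b), note that after any horizontal motion all atoms other than the masts have norm $O(1)$, by the bounds in Theorem 4. Therefore the movement changes the height of every atom, including the masts, by $\rho(\zeta+O(\sigma))$. The heights of distinct atoms of $A$ differ by at least 1. Since $c=O(\rho^2)$, every atom selected by $\pi$ is assigned to its own target. In particular, no axis atom is selected.

The number $l$ of selected switches thus satisfies $2D\le l\le4D<N/2$. If $l>2D$, then

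$$\phi(l)-\phi_0\ge4(N-4D-1)/N\ge3 .$$

By (7), $f_\pi(x)/\rho^2\ge\phi_0+3-O(\sigma)$, which contradicts $f_\pi(x)\le c$. So $l=2D$, and all pins and masts are selected. □

Equivalent reduced vectors have the same $X$. Hence $t(x)=y_0+\eta$ is well defined and continuous on $\Omega$.

**Theorem 6.** *Let $x\in\Omega$.*

*(a) If there is an order-value step or a $\Gamma$-linear step from $x$ to $x'$ at level $c$, then $x'\in\Omega$ and $|t(x')-t(x)|\le3\cdot2^{-D}$.*

*(b) If $x$ is critical, then $|t(x)|<1/4$.*

*Proof.* We may assume that $x$ is reduced. At any reduced point with $f_I\le c$, we have $g_I<\phi_0+2$. Since

$$2|\xi_j|^2+|\xi_j+\mathrm i\kappa y_j|^2\ge\tfrac23\kappa^2y_j^2,$$

formula (8) gives $|t|<1$ and $|y_j|<\sqrt3/\kappa<0.9\beta$ for $j\in I$. By Theorem 3(a),

$$f_I\le c\quad\Longrightarrow\quad|t|<1\ \text{ and }\ \bar y_j(t)\le\beta\text{ for all }j\in I. \tag{9}$$

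Consider first an order-value step. Its correspondence is regular by Theorem 5(b). So $x'\in\Omega$, and (9) holds at $x$ and at $x'$ with the same $I$. Theorem 2 gives the required bound.

Now consider a $\Gamma$-linear step, with $x'=x+d$. The active correspondence $\pi$ is regular, and $\|J_\pi d\|\le\Gamma\sqrt c=O(\rho)$. Let $\dot X$ be the derivative of $X$ in the direction $d$. The first three lines of (6) form an injective affine function of $X$, whose linear part has a left inverse of norm $O(1)$. The actual derivative differs from this linear part by $O(\sigma)$. Therefore $\dot X=O(1)$.

By linearity, $x'$ has coordinates $y+\dot y$, $\zeta+\dot\zeta$ and $\omega+\dot\omega$, so it is reduced. Since $f(x')\le c$, Theorem 5 shows that $x'\in\Omega$ and that all its scaled coordinates are $O(1)$. Put $\dot t=\dot y_0=t(x')-t(x)$. Theorem 3(a) at both points and Theorem 3(b) at $x$ give

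$$\bar y_1(t+\dot t)-\bar y_1(t)-\dot t\,\bar y_1'(t)=O(\sigma).$$

On $[-1,1]$ we have $\bar y_1''=2\nu^2/|t-\eta|_\nu^3\ge\nu^2/4$. Hence $\dot t^{\,2}=O(\sigma)$, which completes the proof of (a).

For (b), let $\pi$ be active at $x$ with $\nabla f_\pi(x)=0$. By Theorem 5(b), $f_\pi=f_I$ for some $I$. By Theorem 3(b), there are tangent directions in which a single $\xi_j$ varies at unit speed while $\dot y=O(\sigma)$. Differentiating (8) in these directions gives

$$\xi_j=-\mathrm i\kappa\bar y_j/3+O(\sigma)\quad(j\in I),\qquad\qquad\xi_j=O(\sigma)\quad(j\in L\setminus I). \tag{10}$$

Since $\pi$ is active, replacing a switch $j\in I$ by a switch $l\in L\setminus I$ does not decrease the value. By (6) and (10),

$$\big(\tfrac23\kappa\bar y_j\big)^2\le(\kappa\bar y_l)^2+O(\sigma).$$

At least $2D$ indices $l\in L$ satisfy $\bar y_l\le\nu$. Either they are exactly the elements of $I$, or one of them lies outside $I$. In both cases $0<\bar y_j\le2\nu$ for all $j\in I$.

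Finally, differentiate in the tangent direction with $\dot y_0=1$ and $\dot\xi=0$, $\dot\zeta=0$, $\dot\omega=0$. By Theorem 3(b) and (10),

$$4t+4\nu^2\sum_{j\ge1}\bar y_j\bar y_j'+\frac43\kappa^2\sum_{j\in I}\bar y_j\bar y_j'=O(\sigma).$$

By (4), the second and third terms have absolute values at most $80D2^D\nu^2$ and $\frac{16}{3}D2^{-D-8}$. Both bounds are smaller than $1/4$. Therefore $|t|<1/4$. □

**Theorem 7.** *Let $D\ge3$ be an integer and let $\Gamma\ge1$. There are structures in $\mathbb R^3$ with*

$$n_{ax}=20D-2,\qquad n_A=64D-2,\qquad n_B=24D+2,\qquad n_{guess}=22D+2,$$

*whose coordinates are rational numbers of length polynomial in $D+\log_2\Gamma$, a level $c$, and a nonempty open set $U$ on which $f<c$, with the following property. Suppose that $x^0\in U$ and that each $x^{k+1}$ is obtained from $x^k$ by an order-value step or a $\Gamma$-linear step at level $c$. Then, for all $k\le2^{D-3}$, the point $x^k$ is not critical and*

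$$f(x^k)\ge\Big(1+\frac1{36D}\Big)\min f .$$

*Proof.* Use Algorithm BUILD. By our convention, $\log_2(1/\sigma)$ may be taken polynomial in $D+\log_2\Gamma$. This gives the assertion on the coordinates.

For $t\in[-1,1]$, take the solution given by Theorem 3(c), with $\omega=0$ and $\zeta=4D/N$. Let $I$ contain, for each $m$, the index of the smaller of $v_m^+$ and $v_m^-$. By (4) and (8), at the corresponding movement,

$$f_I/\rho^2\le\phi_0+2t^2+8M\nu^2+2D\kappa^2\nu^2+O(\sigma)\le\phi_0+2t^2+1/64. \tag{11}$$

Let $U$ be the set of points where $f_I<c$ for some $I$ and $t>3/4$. It is open, and (11) with $t=7/8$ shows that it is nonempty.

By Theorem 6(a), all iterates belong to $\Omega$, and for $k\le2^{D-3}$,

$$t(x^k)>3/4-3k2^{-D}\ge3/8 .$$

By Theorem 6(b), these iterates are not critical.

The correspondences active at them are regular, so (8) gives $f(x^k)/\rho^2\ge\phi_0+9/32-1/64$. On the other hand, (11) with $t=0$ gives $\min f/\rho^2\le\phi_0+1/64\le9D$. Thus $f(x^k)-\min f\ge\rho^2/4\ge(\min f)/(36D)$. □

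Multiplying both structures by $s>0$ replaces $f_\pi(\alpha,a)$ by $s^2f_\pi(\alpha,a/s)$. This preserves critical points and, with $c$ replaced by $s^2c$, both kinds of steps. We use this freedom to handle the regularization in (1).

**Theorem 8.** *For every integer $D\ge3$ and every $t_{inic}\ge1$, there are structures with the sizes given in Theorem 7 and a nonempty open set of initial points from which Algorithm GN, with $\varepsilon=0$, performs more than $2^{D-3}>2^{n_{ax}/20-3}$ iterations. This holds for Rule 5.a, for Rule 5.b and for the exact version, whatever the other parameters of the algorithm.*

*Proof.* Apply Theorem 7 with $\Gamma=4t_{inic}n_A^4$, and scale the structures so that $A$ lies in the unit ball. Rule 5.b and the exact version make order-value steps, so only Rule 5.a remains.

Movements preserve the distances between consecutive atoms. Hence each partial derivative of the position of an atom has norm at most $2n_A$. Since $n_{guess}\le n_A$ and $n_{ax}+6\le n_A$, we get $\|J_\pi\|^2\le4n_A^4$.

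Every singular value $s>0$ of $J_\pi$ satisfies $s^2/((1-\tau)s^2+\tau)\le\max\{1,s^2\}$. So the solution of (1) satisfies $\|J_\pi d\|\le4n_A^4\|F_\pi\|$. The step length is at most $t_{inic}$ and $f$ decreases. Therefore each iteration is a $\Gamma$-linear step. □

**Remark 1.** A positive gradient tolerance does not give a polynomial bound in terms of the number of atoms. Consider the points of $\Omega$ with $t\ge3/8$ and angles in $[0,2\pi]$ at which a given $\pi$ is active. They form a compact set on which $\nabla f_\pi\ne0$. Enlarging the structures by $s\ge1$ multiplies every partial derivative by $s$ or $s^2$. Thus, for any $\varepsilon>0$, a suitable enlargement gives $\|\nabla f_\pi(x^k)\|_\infty>\varepsilon$ for all active $\pi$ and all $k\le2^{D-3}$ in Theorem 7. In particular, this applies to Rule 5.b and to the exact version.

## 6 Concluding Remarks

The finite termination result of [1] cannot be improved to a polynomial bound for flexible structures, either for Algorithm GN or for any other method made of order-value steps. For structures whose size is at most a suitable constant times $n_{ax}$, the worst-case number of such steps needed to reach a critical point lies between $2^{\Omega(n_{ax})}$ and $2^{O(n_{ax}\log n_{ax})}$. By Theorem 1, it is polynomial when the number of axes is fixed.

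In our examples, each matched atom always has the same partner. Only the set of discarded atoms changes. The obstruction therefore comes from combining flexibility with the order-value selection, and it remains when the pairing of the atoms is known in advance.

The examples are finely tuned and are not chemically realistic, so they do not conflict with the good performance observed in [1]. The bound concerns unfavorable initial points and does not cover restarts or other global searches. A run stopped by an iteration limit or a relative-decrease test may also end early, although at a noncritical point whose value is bounded below by Theorem 7. We do not know whether a comparable bound holds for chains with realistic bond lengths and angles.
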